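\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{Minimax Rates and Root-$n$ Inference for Panel Count Regression with Irregular Time-varying Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the proportional rates model with panel count data, Sun, Guo, Li, Tu and Sun state that the Poisson likelihood estimator of the regression parameter is root-$n$ asymptotically normal when the covariate paths have bounded variation. We show that bounded variation is neither sufficient nor necessary for root-$n$ inference. Under uniform boundedness and nondegeneracy conditions, including a visit density bounded below, the minimax rate is $n^{-3/8}$ over paths of bounded variation, and $n^{-3q/(4q+4)}$ over paths with an $L_q$ derivative, $1<q\le2$. Their statement therefore needs a further hypothesis. Assuming identifiability and nonsingular information, we construct a new estimator that is root-$n$ asymptotically normal for arbitrary bounded measurable paths. It requires a square-integrable baseline rate, a finite mean number of visits and bounded overdispersion. It does not require separated visits, exponential moments or a least favorable direction. If the normalized covariance of the counts has eigenvalues within known positive bounds, it attains the smallest asymptotic variance among linear estimating equations, with no model for the within-subject dependence.
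\end{abstract}

\section{Introduction}\label{sec:intro}

Many studies of recurrent events see each subject at a few visits and record only how many events have happened since the previous one. The result is known as panel count data. Let $N(t)$ count a subject's events up to time $t$, and let $X(t)\in\R^p$ be a covariate process. The proportional rates model \cite{Lin} describes the effect of $X$ through
\begin{equation}\label{eq:rate}
E[dN(t)\mid X]=\exp\{\beta^\top X(t)\}\lambda(t)\,dt,
\end{equation}
and leaves the baseline rate $\lambda$ and the dependence between events unspecified. An exposure may change abruptly and often, or fluctuate like a diffusion. It thus matters how much regularity of the path $X$ is needed for inference on $\beta$.

With time-invariant covariates, \eqref{eq:rate} is the proportional means model. For that model, estimating equations were given in \cite{SunWei,Hu}, and Wellner and Zhang \cite{WZ} proved asymptotic normality of Poisson likelihood estimators for non-Poisson counts. Hua and Zhang \cite{HZ} and Lu \cite{Lu} gained precision from working covariance matrices. Lu's estimator is efficient when the working matrix is correct. With time-varying covariates, Zeng and Lin \cite{ZL} studied maximum likelihood in conditionally Poisson models.

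The closest work is that of Sun, Guo, Li, Tu and Sun \cite{S}. Their main result \cite[Theorem 3.3]{S} states that the Poisson likelihood estimator under \eqref{eq:rate} is root-$n$ asymptotically normal with a sandwich covariance, and efficient if the counts are Poisson. They assume paths of bounded variation, a continuous baseline rate, separated visits and an exponential moment. Their proof uses a least favorable direction of bounded variation. We correct and extend this theorem as follows.

(i) We find the exact minimax rate for $\beta$ under uniform boundedness and nondegeneracy conditions. It is $n^{-3/8}$ for paths of bounded variation and $n^{-3q/(4q+4)}$ for paths with a derivative in $L_q$, $1<q\le2$. One estimator attains all these rates. We also give a fixed design, meeting the conditions of \cite{S}, in which no estimator is root-$n$ consistent at every parameter value. Hence \cite[Theorem 3.3]{S} does not hold as stated.

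(ii) Assuming identifiability and nonsingular information, we construct a root-$n$ asymptotically normal estimator for paths that are merely bounded and measurable. The other assumptions are a square-integrable baseline rate, a finite mean number of visits and bounded overdispersion. The information condition is necessary for regular estimation, even with Poisson counts.

(iii) We give a consistent covariance estimator. Given bounds on the eigenvalues of the normalized covariance of the counts, we also attain the optimal variance among linear estimating equations without modeling the dependence. This variance never exceeds the Poisson sandwich variance, and it can be smaller by an arbitrarily large factor.

Several ideas are borrowed. Choosing weights to control the worst-case bias is the principle of minimax linear estimation \cite{Donoho}. Hirshberg and Wager \cite{HW} showed that such weights need no smoothness of their limit; see also \cite{Kong}. Those results concern linear functionals, whereas here $\beta$ enters the operator that acts on the nuisance function. Parameter-dependent operators are treated in Gaussian white noise in \cite{MVZ,MV}, by Bayesian methods that rely on a least favorable direction. We also use working covariances \cite{LZ}, sample splitting \cite{Schick}, and Robinson's observation \cite{Robinson} that variance weights need only be consistent.

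Section~\ref{sec:method} defines the estimators and Section~\ref{sec:theory} states their asymptotic properties. Covariance estimation and optimal weighting follow in Section~\ref{sec:cov}, examples in Section~\ref{sec:ex}, and some remarks in Section~\ref{sec:disc}. The proofs are in Appendix~\ref{sec:proofs}.

\section{Estimation Methodology}\label{sec:method}

We observe $n$ independent and identically distributed subjects. A subject has $J\ge1$ visits at times $0=T_0<T_1<\dots<T_J\le\tau$, and $\Delta N_j$ events in $I_j=(T_{j-1},T_j]$. We call $W=(J,T_1,\dots,T_J,X)$ the design, and its law is unknown. Throughout we assume
\begin{equation}\label{eq:model}
E[\Delta N_j\mid W]=\int_{I_j}e^{\beta_0^\top X(t)}\lambda_0(t)\,dt,\qquad j=1,\dots,J.
\end{equation}
This form of \eqref{eq:rate}, conditional on the whole design, is also the one used in the proofs of \cite{S}.

Write $L_2=L_2[0,\tau]$, with norm $\|\cdot\|_2$. Let $\mathcal S_W\subset L_2$ be the span of the indicators $1_{I_j}$, and let $\Pi$ be the orthogonal projection onto it. Define
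\[
Y=\sum_{j=1}^J\frac{\Delta N_j}{|I_j|}1_{I_j},\qquad
A_\beta f=\Pi(e^{\beta^\top X}f),\qquad
\dot A_\beta f=\Pi(Xe^{\beta^\top X}f).
\]
We abbreviate the subscript $\beta_0$ to $0$. Then \eqref{eq:model} says that $\varepsilon=Y-A_0\lambda_0$ has conditional mean zero. Let $V=V_W$ be its conditional covariance operator on $\mathcal S_W$. In the orthonormal basis $1_{I_j}/|I_j|^{1/2}$, this is the conditional covariance matrix of the normalized counts $\Delta N_j/|I_j|^{1/2}$.

A \emph{weight} is a measurable map $W\mapsto a\in\mathcal S_W$ with $E\|a\|_2^2<\infty$. The weights form a Hilbert space $\HH$ under $\ip ac=E\int ac\,dt$. The adjoint of $A_\beta:L_2\to\HH$ is $A_\beta^*a=E[ae^{\beta^\top X}]$. Let $\PP$ be the average over the sample, or half-sample, in use. Replacing $E$ by $\PP$ gives the finite-dimensional space $\HH_n=\bigoplus_i\mathcal S_{W_i}$, its inner product $\ip\cdot\cdot_n$ and norm $\|\cdot\|_n$, and the operators $A_{n,\beta}$ and $\dot A_{n,\beta}$. Operators and inner products act on vectors entry by entry.

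A \emph{working covariance} assigns to each $W$ a symmetric operator on $\mathcal S_W$ with eigenvalues in $[K^{-1},K]$, where $K\ge1$ is a constant. An estimated working covariance $\hat\Psi$ \emph{has limit} $\Psi$ if $\Psi$ is a nonrandom working covariance and $\|\hat\Psi_W-\Psi_W\|\to_p0$ for a new independent $W$. The identity is always allowed.

Split the subjects into two halves. On the training half, compute $\hat\Psi$ and the pilot estimator
\begin{equation}\label{eq:pilot}
(\tilde\beta,\tilde\lambda)\in\operatorname*{argmin}_{\beta\in\mathcal B,\ \lambda\in L_2}
\|Y-A_{n,\beta}\lambda\|_n^2+\rho_0^2\|\lambda\|_2^2,\qquad \rho_0=n^{-1/5},
\end{equation}
where $\mathcal B$ is the parameter set. On the other half, put $\tilde B=\dot A_{n,\tilde\beta}\tilde\lambda$ and
\begin{equation}\label{eq:weights}
\hat a(\beta,\rho)=\bigl(\hat\Psi+\rho^{-2}A_{n,\beta}A_{n,\beta}^*\bigr)^{-1}\tilde B .
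\end{equation}
A small $\rho$ forces $A_{n,\beta}^*\hat a$ to be small, so that errors in $\tilde\lambda$ have little effect. However, weights that remove the baseline at $\beta_0$ may have no counterpart at nearby $\beta$. We therefore lower $\rho$ only as fast as the estimate of $\beta$ improves. Let $\rho_k=2^{-k}\rho_0$, and let $k_n$ be the last index with $\rho_k\ge n^{-1/2}$. Starting from $\beta^{(0)}=\tilde\beta$, compute for $k=0,\dots,k_n$
\begin{equation}\label{eq:step}
\beta^{(k+1)}=\beta^{(k)}+\ip{\hat a}{\tilde B^\top}_n^{-1}\ip{\hat a}{Y-A_{n,\beta^{(k)}}\tilde\lambda}_n,
\qquad \hat a=\hat a(\beta^{(k)},\rho_k),
\end{equation}
using a generalized inverse if necessary. Then exchange the halves. The estimator $\hat\beta$ is the average of the two final values, weighted by the sizes of the halves on which \eqref{eq:step} was run. After the pilot fit, it requires $O(\log n)$ linear systems, each with one unknown per visit.

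A second estimator covers designs with little or no information. Let $\mathcal B$ be a cube and $\mathcal F=\{\lambda:K^{-1}\le\lambda\le K\}$. Use the whole sample. For a smooth map $\beta\mapsto a_\beta\in\HH_n^p$, let $\eta(a)$ be the least $\eta\ge0$ such that, for all $\beta,\gamma\in\mathcal B$ and $\lambda\in\mathcal F$,
\begin{equation}\label{eq:eta}
\begin{gathered}
|\ip{a_\beta}{A_{n,\beta}\lambda}_n|\le\eta,\qquad
|\ip{a_\beta}{A_{n,\gamma}\lambda}_n|\ge|\gamma-\beta|-\eta,\\
\sum_{\alpha\in\{0,1\}^p}\int_{\mathcal B}\|\partial_\beta^\alpha a_\beta\|_n^2\,d\beta\le n\eta^2 .
\end{gathered}
\end{equation}
Using the designs only, choose $\check a$ with $\eta(\check a)<\inf_a\eta(a)+n^{-1/2}$. For a measurable choice, enumerate the polynomial maps with rational coefficients, which are dense in $C^p$, and take the first that qualifies. Let $\check\beta$ minimize $|\ip{\check a_\beta}{Y}_n|$ over $\mathcal B$.

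\section{Asymptotic Theory}\label{sec:theory}

We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions. Let $\nu(\cdot\mid X)=E[\sum_j1\{T_j\in\cdot\}\mid X]$ be the conditional visit measure. Put $B=\dot A_0\lambda_0$ and
\[
\HH_0=\ker A_0^*=\{a\in\HH:E[a(t)e^{\beta_0^\top X(t)}]=0\text{ for almost every }t\}.
\]
These are the weights for which $\int a\,dN$ has mean zero at $\beta_0$ whatever the baseline. The complement $\HH_0^\perp$ is the closure of the range of $A_0$. We use the following conditions for asymptotic normality.

\begin{enumerate}[label=(C\arabic*)]
\item $\beta_0$ belongs to the compact set $\mathcal B$, and $\lambda_0\in L_2$.
\item $X$ is jointly measurable, $\sup_t|X(t)|\le K$, and $EJ<\infty$.
\item The eigenvalues of $V$ are at most $K$ almost surely.
\item If $A_\beta\lambda=A_0\lambda_0$ with $\beta\in\mathcal B$ and $\lambda\in L_2$, then $\beta=\beta_0$ and $\dot A_0\lambda=B$.
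\item There is no $h\ne0$ in $\R^p$ with $h^\top B\in\HH_0^\perp$.
\end{enumerate}

Condition (C3) bounds the overdispersion: $\mathrm{Var}(\int a\,dN\mid W)\le K\|a\|_2^2$. It holds if the visits are separated and $E[N(\tau)^2\mid W]$ is bounded. It also holds without separation for a mixed Poisson process with bounded rate and an independent frailty of finite variance. Condition (C4) asks that $\beta_0$ and the slope $B$ be identified, although $\lambda_0$ need not be. Condition (C5) says that the information for $\beta$ is nonsingular. Section~\ref{sec:ex} verifies (C4) and (C5) in several settings.

For the minimax problem, take $\tau=2$, $\mathcal B=[-2,2]^p$ and a fixed $K\ge200+p$. The interval $[1,2]$ plays the role of the visit window $[\tau_0,\tau]$ of \cite{S}. For $1\le q\le2$, let $\mathcal P_q$ consist of the laws that satisfy \eqref{eq:model}, (C1)--(C3) and the following.

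\begin{enumerate}[label=(M\arabic*)]
\item $\lambda_0\in\mathcal F$, $J\le K$, and $\nu(dt\mid X)\ge K^{-1}dt$ on $[1,2]$.
\item The eigenvalues of $\int_1^2\Cov\{X(t)\}\,dt$ are at least $K^{-1}$.
\item If $q=1$, the total variation of $X$ on $[1,2]$ is at most $K$. If $q>1$, then $X$ is absolutely continuous on $[1,2]$ apart from at most $K$ jumps, and $\int_1^2|X'|^q\,dt\le K^q$.
\end{enumerate}

\begin{theorem}[Rate of convergence]\label{thm:rate}
For every $1\le q\le2$,
\[
\inf_{\bar\beta}\sup_{\mathcal P_q}E|\bar\beta-\beta_0|
\ \asymp\ \sup_{\mathcal P_q}E|\check\beta-\beta_0|
\ \asymp\ n^{-3q/(4q+4)},
\]
where the infimum is over all estimators and the constants depend only on $p$, $q$ and $K$.
\end{theorem}

The slow rate for $q=1$ is not merely a failure of uniformity. Define on $[0,2]$
\begin{equation}\label{eq:g}
g(t)=\sum_{k\ge1}\frac{2^{-k}}{k(k+1)}\sum_{l=1}^{2^k}1\{t\ge1+(l-\tfrac12)2^{-k}\}.
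\end{equation}
This function is nondecreasing, vanishes on $[0,1]$ and has $g(2)=1$.

\begin{theorem}[A fixed design]\label{thm:fixed}
Let $p=J=1$ and $X(t)=Zg(t)$, where $Z$ is Bernoulli$(1/2)$. Let $T_1$ be independent of $Z$, with law $\mathrm{Unif}[1,2]$ or $\frac12\mathrm{Unif}[1,2]+\frac12\delta_2$. Let $N$ be Poisson given $W$. If $\kappa>3/8$, no sequence of estimators satisfies $n^\kappa(\bar\beta_n-\beta_0)=O_p(1)$ at every point of
\[
\Theta=\{(\beta_0,\lambda_0):1\le\beta_0\le3/2,\ \lambda_0\in C[0,2],\ 1\le\lambda_0\le2\}.
\]
\end{theorem}

Given a working covariance $\Psi$, the Riesz theorem on the closed subspace $\HH_0$ gives a unique $a\in\HH_0^p$ such that
\begin{equation}\label{eq:a}
\ip{\Psi a}{c}=\ip Bc\qquad\text{for all }c\in\HH_0 .
\end{equation}
Put $\Gamma=\ip a{B^\top}=\ip a{\Psi a^\top}$ and $\Sigma=\ip a{Va^\top}$. We have $h^\top\Gamma h=0$ exactly when $h^\top B\perp\HH_0$. Thus (C5) is equivalent to nonsingularity of $\Gamma$, for any choice of $\Psi$.

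\begin{theorem}[Asymptotic normality]\label{thm:normal}
Assume \eqref{eq:model} and (C1)--(C4).
\begin{enumerate}[label=(\alph*)]
\item If (C5) holds and $\hat\Psi$ has limit $\Psi$, then
\[
\sqrt n(\hat\beta-\beta_0)=\Gamma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\int a_i\varepsilon_i\,dt+o_p(1)
\to_d N(0,\Gamma^{-1}\Sigma\Gamma^{-1}).
\]
\item Suppose that $N$ is Poisson given $W$, and that $\lambda_0$ is bounded above and away from zero. Then a regular estimator of $\beta$ exists if and only if (C5) holds.
\end{enumerate}
\end{theorem}

Here $\bar\beta_n$ is regular if $\sqrt n(\bar\beta_n-\beta_0)-h$ has one and the same limit law under $(\beta_0+h/\sqrt n,\lambda_0+f/\sqrt n)$, for all $h\in\R^p$ and all bounded $f$.

Part (a) recovers the limit law of \cite{S} with Poisson weights. Suppose that $K^{-1}\le e^{\beta_0^\top X}\lambda_0\le K$. Let $\hat\Psi$ be multiplication by $A_{\tilde\beta}\tilde\lambda$, truncated to $[K^{-1},K]$. By Lemma~\ref{lem:pilot}, its limit is multiplication by $A_0\lambda_0$. If the least favorable direction $\bar x$ of \cite{S} exists, its defining equation gives $a=\{B-A_0(\bar x\lambda_0)\}/A_0\lambda_0$. Then $-\Gamma$ and $\Sigma$ are their matrices $\boldsymbol\Omega$ and $\boldsymbol\Sigma$, and (C5) is the invertibility of $\boldsymbol\Omega$.

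That invertibility is deduced in \cite{S} from identifiability, after the Riesz theorem is applied to a space of functions of bounded variation that need not be complete. Theorem~\ref{thm:fixed} shows that the conclusion can fail. In that design the paths are monotone, the single visit is independent of $X$ and occurs at time $1$ or later, and the counts have all exponential moments. Also $\Cov\{X(s),X(t)\}=\frac12E[X(s)X(t)]>0$ for $s,t>1$. So conditions (C1)--(C10) of \cite{S} hold, with two readings that their text requires. Their (C7) must mean a finite expectation. Their (C3) asks for an atom at $\tau$ and their (C9) for a density, and our theorem holds with or without the atom.

The reason for the failure is simple. In this design, for $a\in\HH_0$ the functions $u_z(t)=E[a(t)\mid Z=z]$ are continuous on $(0,2)$ and satisfy $u_0=-e^{\beta_0g}u_1$. The jumps of $g$ are dense in $[1,2]$, so both functions vanish. Hence $\HH_0=\{0\}$, and the information is zero although the parameter is identified.

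\section{Covariance Estimation and Optimal Weights}\label{sec:cov}

For subject $i$, let $\hat a_i$ and $\tilde B_i$ be the quantities used in the last step of \eqref{eq:step}. Let $\hat\varepsilon_i$ be that subject's value of $Y-A_{\tilde\beta}\tilde\lambda$, with the pilot taken from the other half. Writing $z^{\otimes2}=zz^\top$, put
\[
\hat\Gamma=\frac1n\sum_{i=1}^n\int\hat a_i\tilde B_i^\top dt,\qquad
\hat\Sigma=\frac1n\sum_{i=1}^n\Bigl(\int\hat a_i\hat\varepsilon_i\,dt\Bigr)^{\otimes2}.
\]

\begin{theorem}\label{thm:var}
Under the conditions of Theorem~\ref{thm:normal}(a), $\hat\Gamma\to_p\Gamma$ and $\hat\Sigma\to_p\Sigma$.
\end{theorem}

Theorem~\ref{thm:normal} requires no rate for $\hat\Psi$. We can therefore estimate $V$ nonparametrically, even though it depends on an entire path. We need one more condition.

\begin{enumerate}[label=(E\arabic*)]
\item The eigenvalues of $V$ lie in $[K^{-1},K]$ almost surely, and $K$ is known.
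\end{enumerate}

Regard $X$ as an element of $L_2^p$, and fix a sequence of sets generating the Borel sets of the design space. Partition the designs by the value of $J$ and by membership of the first $\lfloor\frac12\log_2n\rfloor$ sets. On the training half, form residual vectors $\tilde e_i$ with entries
\[
\tilde e_{ij}=|I_{ij}|^{-1/2}\Bigl(\Delta N_{ij}-\int_{I_{ij}}e^{\tilde\beta^\top X_i}\tilde\lambda\,dt\Bigr).
\]
Average $\tilde e_i^{\otimes2}$ over the cell containing $W$, with value zero if the cell is empty. Truncate the eigenvalues to $[K^{-1},K]$, and call the result $\hat V_W$.

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:model}, (C1)--(C5) and (E1). Then $\hat V$ has limit $V$. With $\hat\Psi=\hat V$,
\[
\sqrt n(\hat\beta-\beta_0)\to_dN(0,\mathcal I^{-1}),\qquad
h^\top\mathcal Ih=\inf_{f\in L_2}\|V^{-1/2}(h^\top B-A_0f)\|^2 .
\]
For every $c\in\HH_0^p$ with $\Gamma_c=\ip c{B^\top}$ nonsingular, the matrix $\Gamma_c^{-1}\ip c{Vc^\top}(\Gamma_c^{-1})^\top-\mathcal I^{-1}$ is positive semidefinite.
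\end{theorem}

The last assertion is what we mean by optimality among linear estimating equations. It covers every working covariance, and hence the sandwich matrix of \cite{S}. The formula for $\mathcal I$ has the form of Chamberlain's bound for conditional mean models \cite{Ch92}. For Poisson counts it is the efficient information.

\section{Examples}\label{sec:ex}

\begin{prop}\label{prop:ex}
Assume (C1), (C2) and $\lambda_0>0$ almost everywhere.
\begin{enumerate}[label=(\alph*)]
\item Suppose that, for some $\tau_0\ge0$, the paths are constant on $[0,\tau_0]$, the support of $\nu(\cdot\mid X)$ is almost surely $[\tau_0,\tau]$, and $\int_{\tau_0}^\tau\Cov\{X(t)\}dt$ is nonsingular. Then (C4) holds.
\item Suppose that $X(t)=Z+U(t)$, where $Z$ is bounded, has nonsingular covariance and is independent of $U$ and the visits jointly. Then (C5) holds, even if $Z$ is not observed.
\item Suppose that $X$ equals a vector $X_j$ on each $I_j$, and that $E\,\Cov(X_1\mid J,T_1,\dots,T_J)$ is nonsingular. Then (C5) holds.
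\item Every law in $\mathcal P_2$ satisfies (C5).
\end{enumerate}
\end{prop}

In (b), $U$ can be any bounded measurable process, such as a reflected Brownian motion or a bounded function of a fractional Brownian motion with any Hurst index. Together with (a), this gives root-$n$ inference for paths of infinite variation. Part (c) describes covariates summarized between visits, as in the application in \cite{S}.

To see the gain from optimal weights, take visits at times $1$ and $2$. Let $X$ equal independent random signs on the two intervals. Let $\beta_0=0$ and $\lambda_0\equiv\mu$, and let $N$ be mixed Poisson with an independent frailty of mean and variance one. Then $V=\mu\,\Id+\mu^2\mathbf 1\mathbf 1^\top$ and $B=\mu X$. Poisson weights give $a=X$ and asymptotic variance $(1+\mu)/(2\mu)$. The optimal weight is $V^{-1}B$, which gives $\mathcal I=2\mu(1+\mu)/(1+2\mu)$. The ratio of the variances is $(1+\mu)^2/(1+2\mu)$, which is unbounded in $\mu$.

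\section{Discussion and Concluding Remarks}\label{sec:disc}

Path regularity determines the worst-case rate for $\beta$. Among the classes $\mathcal P_q$, $1\le q\le2$, only $q=2$ gives the rate $n^{-1/2}$. At a given law satisfying (C1)--(C4), nonsingular information suffices for root-$n$ inference, however rough the paths are.

Our positive results concern new estimators, which use the whole covariate path. We do not claim that the likelihood estimator of \cite{S} is asymptotically normal under (C1)--(C5). Theorem~\ref{thm:normal} is a pointwise limit theorem, and we have not studied its finite-sample accuracy numerically. We give neither a limit law nor a fast algorithm for $\check\beta$. It would be of interest to know whether the exponent $3/8$ also governs interval-censored Cox regression with time-varying covariates.

\appendix
\section{Proofs of the Asymptotic Results}\label{sec:proofs}

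Let $F$ be a smooth map from a fixed cube $D\subset\R^d$ to a Hilbert space. Applying the one-dimensional bound $\sup\|F\|^2\lesssim\int(\|F\|^2+\|F'\|^2)$ in each coordinate gives
\begin{equation}\label{eq:sob}
\sup_D\|F\|^2\lesssim\sum_{\alpha\in\{0,1\}^d}\int_D\|\partial^\alpha F\|^2 .
\end{equation}
In particular, suppose that $F$ is a centered sample average whose summands, with their derivatives $\partial^\alpha$, have second moments at most $\sigma^2$. Then $E\sup_D\|F\|^2\lesssim\sigma^2/n$.

\subsection{Proof of Theorem~\ref{thm:rate}}

It suffices to consider large $n$. Put $r_n=n^{-3q/(4q+4)}$ and
\[
L=n^{1/(2q+2)},\qquad m=\lceil L^{1-q/2}\rceil,\qquad v=L^{1-q},\qquad w=v^2/m^3 .
\]
Direct calculation gives
\begin{equation}\label{eq:scales}
vw\asymp m/\sqrt n\asymp r_n,\qquad L^{-q}/4\le mw\le L^{-q},\qquad mw^3=(vw/m)^2\le1/n .
\end{equation}

\subsubsection{The upper bound}

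\textbf{Step 1: reduction to $\eta$.} Let $\check\eta=\eta(\check a)$ and $\xi=\sup_\beta|\ip{\check a_\beta}\varepsilon_n|$. By \eqref{eq:eta},
\[
|\check\beta-\beta_0|-\check\eta-\xi\le|\ip{\check a_{\check\beta}}Y_n|\le|\ip{\check a_{\beta_0}}Y_n|\le\check\eta+\xi .
\]
By \eqref{eq:sob}, (C3) and the last part of \eqref{eq:eta}, $E[\xi^2\mid W_1,\dots,W_n]\lesssim\check\eta^2$. Hence $E|\check\beta-\beta_0|^2\lesssim E\check\eta^2$. It remains to find, for each law in $\mathcal P_q$, one family $a$ with $E\eta(a)^2\lesssim r_n^2$. This family may depend on the law.

\textbf{Step 2: smoothing and cutting out.} On $[1,2]$, write each path as $x=x_0+x_1+x_2$. For $q=1$ take $x_2=x$ and $x_0=x_1=0$. For $q>1$ let $x_0$ be the jump part and $x_2(t)=\int_1^tx'1\{|x'|>L\}\,ds$. In both cases $x_1$ is absolutely continuous with $\int|x_1'|^2\le K^2m^2$, and the variation of $x_2$ is at most $K^2v$.

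Extend $x_2$ as a constant beyond $2$. Let $\omega_x(t)$ be its variation on $(t,t+w)$, and put
\[
x^\circ(t)=x_0(t)+x_1(t)+\frac1w\int_t^{t+w}x_2(s)\,ds .
\]
The function $x^\circ$ is uniformly bounded. Moreover, the first two of the following bounds hold almost everywhere, and the third follows from Fubini's theorem:
\begin{equation}\label{eq:smooth}
|x^\circ-x|\le\omega_x,\qquad |(x^\circ)'|\le|x_1'|+\omega_x/w,\qquad\int_1^2\omega_x\,dt\le K^2vw .
\end{equation}

Let $D_x\subset[1,2]$ consist of the points $1$ and $2$, the jumps of $x_0$, and the set $\{\omega_x>v/m\}$. Any $w$-separated subset of the last set has at most $K^2m$ points. So $D_x$ is covered by $O(m)$ intervals of length $2w$. Define
\[
\psi_x(t)=\min\{1,C_1m\,\mathrm{dist}(t,D_x)\}\ \text{ on }[1,2],\qquad \psi_x=0\ \text{ on }[0,1].
\]
Then $\int_1^2(1-\psi_x)\,dt\lesssim mw+1/C_1$. For a large constant $C_1$ and large $n$, we obtain
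\begin{equation}\label{eq:psi}
\int_1^2(1-\psi_x)\,dt\le\frac1{8K^3},\qquad
\int_1^2\psi_x^2|(x^\circ)'|^2dt\lesssim m^2+\frac{(v/m)\,vw}{w^2}=2m^2 .
\end{equation}

\textbf{Step 3: the weights.} Let $\tilde X$ be an independent copy of $X$. Define $u_\beta=0$ on $[0,1]$ and, on $[1,2]$,
\[
u_\beta=E\bigl[\psi_X\psi_{\tilde X}\,e^{-\beta^\top X^\circ}(X^\circ-\tilde X^\circ)\bigm|X\bigr].
\]
The cutoffs vanish at the endpoints and at the remaining jumps. Hence $u_\beta$ is absolutely continuous in $t$, with $u_\beta(2)=0$. By \eqref{eq:psi} and $|\psi_x'|\le C_1m$, its time derivative satisfies $E\int|\partial_\beta^\alpha u_\beta'|^2dt\lesssim m^2$.

By (M1), Lebesgue measure on $[1,2]$ has a density $\pi(t,X)\le K$ with respect to $\nu(dt\mid X)$. Put
\[
a_\beta(t)=-\sum_{j=1}^J1\{t\le T_j\}\,u_\beta'(T_j)\,\pi(T_j,X).
\]
Its entries lie in $\mathcal S_W$. Using $J\le K$ and the Cauchy--Schwarz inequality for the second claim,
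\begin{equation}\label{eq:cert}
E[a_\beta(t)\mid X]=u_\beta(t),\qquad \|\partial_\beta^\alpha a_\beta\|^2\lesssim m^2 .
\end{equation}

\textbf{Step 4: the size of $\eta$.} Let $\delta=\gamma-\beta$. By \eqref{eq:cert}, \eqref{eq:smooth} and symmetry in $(X,\tilde X)$,
\[
\ip{a_\beta}{A_\gamma\lambda}=E\int u_\beta e^{\gamma^\top X}\lambda\,dt=R+O(vw)
\]
uniformly in $\beta$, $\gamma$ and $\lambda\in\mathcal F$, where
\[
R=\frac12E\int_1^2\psi_X\psi_{\tilde X}(X-\tilde X)(e^{\delta^\top X}-e^{\delta^\top\tilde X})\lambda\,dt .
\]
We have $R=0$ when $\delta=0$. In general, the mean value theorem, (M2) and \eqref{eq:psi} give
\[
\delta^\top R\gtrsim E\int_1^2\psi_X\psi_{\tilde X}\{\delta^\top(X-\tilde X)\}^2dt
\ge\Bigl(\frac2K-4K^2\cdot\frac2{8K^3}\Bigr)|\delta|^2=\frac{|\delta|^2}K .
\]
Thus $|R|\ge c_0|\delta|$ for a constant $c_0>0$. Replacing $\ip{a_\beta}{A_\gamma\lambda}$ by its sample version changes it by at most a constant times $\sup_{\beta,\gamma}\|(\PP-E)(a_\beta e^{\gamma^\top X})\|_2$. By \eqref{eq:sob} and \eqref{eq:cert}, this supremum has second moment $O(m^2/n)$. The sum of integrals in \eqref{eq:eta} has mean $O(m^2)$. Therefore $E\eta(a/c_0)^2\lesssim(vw)^2+m^2/n\lesssim r_n^2$.

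\subsubsection{The lower bound}

Let $g$ now be any nondecreasing right-continuous function with $g=0$ on $[0,1]$ and $g\le2$. Let $X=(Z_1g,Z_2,\dots,Z_p)$ with independent Bernoulli$(1/2)$ variables $Z_l$. Take $J=1$, an independent $T_1$ with either law in Theorem~\ref{thm:fixed}, and Poisson counts. Write $P_{b,\lambda}$ for the law of one subject when $\beta=(b,0,\dots,0)$. Divide $[1,2]$ into $m$ equal cells $C_l$ with midpoints $s_l$.

\begin{lem}\label{lem:pert}
Let $m\ge1$ be any integer, $0<w\le1/(2m)$ and $0<v\le1$. Suppose that $dg$ gives mass at least $v/m$ to each interval $[s_l-w/2,s_l+w/2]$. There are absolute constants $\epsilon_0,C>0$ with the following property. For $(b,\lambda)\in\Theta$, $0<\epsilon\le\epsilon_0$ and $b_1=b+\epsilon vw$, there is a continuous $\lambda_1$ such that $\|\lambda_1-\lambda\|_\infty\le C\epsilon$ and the Kullback--Leibler divergence satisfies
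\[
\mathrm{KL}(P_{b_1,\lambda_1},P_{b,\lambda})\le C\epsilon^2\{mw^3+(vw/m)^2\}.
\]
\end{lem}

\begin{proof}
Put $G=e^{b_1g}$, so that $dG\ge dg$. Let $\phi_l(t)=\{1-(t-s_l)^2/w^2\}_+^2$. This function is supported in $C_l$, and $\int\phi_l\,dG\ge v/(2m)$. Define
\[
h_l=\frac{\int_{C_l}(G-e^{bg})\lambda\,dt}{\int\phi_l\,dG},\qquad H=\sum_lh_l\phi_l,\qquad\lambda_1=\lambda+H' .
\]
Then $0\le h_l\lesssim\epsilon w$. Hence $\|H'\|_\infty\lesssim\epsilon$ and $\int H^2dt\lesssim\epsilon^2mw^3$, and $\lambda_1>0$ if $\epsilon_0$ is small.

When $Z_1=0$, the mean of $N(t)$ changes by $H(t)$. When $Z_1=1$, integration by parts shows that it changes by
\[
G(t)H(t)+\Bigl\{\int_1^t(G-e^{bg})\lambda\,ds-\int_{(1,t]}H\,dG\Bigr\}.
\]
Both integrals are nondecreasing in $t$. By the choice of $h_l$, they increase by the same amount over each cell, and this amount is $O(\epsilon vw/m)$. So the term in braces is $O(\epsilon vw/m)$ uniformly. Both changes vanish at $t=2$. Finally,
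\begin{equation}\label{eq:kl}
\mathrm{KL}\{\mathrm{Poisson}(\mu_1),\mathrm{Poisson}(\mu)\}\le(\mu_1-\mu)^2/\mu ,
\end{equation}
and here $\mu\ge1$. Averaging over $(Z_1,T_1)$ proves the lemma.
\end{proof}

Return to the values of $m,v,w$ in \eqref{eq:scales}. Let $g$ be absolutely continuous with
\[
g'=1+\frac v{mw}\sum_l1_{[s_l-w/2,\,s_l+w/2]}\quad\text{on }[1,2].
\]
Then $t-1\le g(t)\le2$ there. The $q$th power of the second term has integral $v^q(mw)^{1-q}\le4$. Apply Lemma~\ref{lem:pert} with $b=1$, $\lambda\equiv1$ and a small fixed $\epsilon$. Both laws belong to $\mathcal P_q$. By \eqref{eq:scales} and Pinsker's inequality, their $n$-fold products are within total variation distance $1/2$. Every estimator therefore has risk at least $(b_1-b)/8\asymp r_n$ under one of them. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Choose $m=2^k$ with $n\le m^8<256n$. The function \eqref{eq:g} satisfies the hypothesis of Lemma~\ref{lem:pert} with $w=m^{-3}$ and $v=1/\{k(k+1)\}$. For these values,
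\begin{equation}\label{eq:fixed}
n\,\mathrm{KL}\le2C\epsilon^2,\qquad b_1-b\asymp\epsilon\,n^{-3/8}(\log n)^{-2}.
\end{equation}

We use a standard category argument. Suppose that an estimator with the stated property exists. With the supremum metric, $\Theta$ is complete. It is the union over integers $M$ of the sets
\[
\Theta_M=\{(b,\lambda)\in\Theta:P^n_{b,\lambda}(n^\kappa|\bar\beta_n-b|>M)\le1/4\text{ for all }n\}.
\]
By \eqref{eq:kl}, $P^n_{b,\lambda}$ is continuous in total variation. Fatou's lemma then shows that each $\Theta_M$ is closed. By Baire's theorem, some $\Theta_M$ has nonempty interior in $\Theta$. It therefore contains a ball of $\R\times C[0,2]$ around a point with $1<b<3/2$ and $1<\lambda<2$.

For a small fixed $\epsilon$, the perturbations $(b_1,\lambda_1)$ of that point stay in the ball, and the product laws are within total variation distance $1/4$. Under $P^n_{b,\lambda}$, the events $\{n^\kappa|\bar\beta_n-b|\le M\}$ and $\{n^\kappa|\bar\beta_n-b_1|\le M\}$ thus have probabilities at least $3/4$ and $1/2$. By \eqref{eq:fixed} they are disjoint for large $n$, a contradiction. \qed

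\subsection{Proof of Theorem~\ref{thm:normal}}

Applying (C4) to $(\beta_0,\lambda_0+f)$ gives
\begin{equation}\label{eq:ker}
\ker A_0\subset\ker\dot A_0 .
\end{equation}
Let $\lambda_*$ be the projection of $\lambda_0$ onto $(\ker A_0)^\perp$. Then $A_0\lambda_*=A_0\lambda_0$ and $\dot A_0\lambda_*=B$ almost surely. By (C2), the operators $A_\beta$ and $A_{n,\beta}$, and each of their derivatives in $\beta$, have deterministic norm bounds on bounded sets of $\beta$. Note also that $E\|\varepsilon\|_2^2\le K\,EJ$, and that $e^{\beta^\top X}\Pi e^{\gamma^\top X}$ and its derivatives have Hilbert--Schmidt norm $O(\sqrt J)$. So \eqref{eq:sob} gives, on bounded sets,
\begin{equation}\label{eq:ulln}
\sup_\beta\|A_{n,\beta}^*\varepsilon\|_2+\sup_{\beta,\gamma}\|A_{n,\beta}^*A_{n,\gamma}-A_\beta^*A_\gamma\|=O_p(n^{-1/2}).
\end{equation}
The next three lemmas assume (C1)--(C5). The last two also assume that $\hat\Psi$ has limit $\Psi$.

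\begin{lem}\label{lem:pilot}
$\tilde\beta-\beta_0=O_p(\rho_0)$ and $\|\tilde\lambda-\lambda_*\|_2\to_p0$. Consequently there is $\zeta_n=o_p(1)$ that bounds $\|A_{\tilde\beta}\tilde\lambda-A_0\lambda_0\|_2$ and $\|\dot A_{\tilde\beta}\tilde\lambda-B\|_2$ for all designs outside a fixed null set.
\end{lem}

\begin{proof}
Compare the criterion \eqref{eq:pilot} at its minimizer and at $(\beta_0,\lambda_*)$. By \eqref{eq:ulln},
\[
\|A_{n,\tilde\beta}\tilde\lambda-A_{n,0}\lambda_*\|_n^2+\rho_0^2\|\tilde\lambda\|_2^2
\le\rho_0^2\|\lambda_*\|_2^2+O_p(n^{-1/2})(1+\|\tilde\lambda\|_2).
\]
Since $n^{-1/2}=o(\rho_0^2)$, another use of \eqref{eq:ulln} yields
\begin{equation}\label{eq:basic}
\|\tilde\lambda\|_2\le\|\lambda_*\|_2+o_p(1),\qquad\|A_{\tilde\beta}\tilde\lambda-A_0\lambda_*\|=O_p(\rho_0).
\end{equation}
Consider a deterministic sequence in $\mathcal B\times L_2$ with $\limsup\|\lambda_k\|_2\le\|\lambda_*\|_2$ and $A_{\beta_k}\lambda_k\to A_0\lambda_*$. Every subsequence has a further one along which $\beta_k\to\beta$ and $\lambda_k\to\lambda$ weakly. Then $A_\beta\lambda=A_0\lambda_*$, so $\beta=\beta_0$ by (C4). As $\lambda_*$ is the unique solution of least norm, $\lambda=\lambda_*$. The norms then converge, so the convergence is strong. With \eqref{eq:basic}, this proves $(\tilde\beta,\tilde\lambda)\to_p(\beta_0,\lambda_*)$.

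Take $a$ and $\Gamma$ from \eqref{eq:a}, for any working covariance. Since $A_0^*a=0$,
\[
O_p(\rho_0)=\ip a{A_{\tilde\beta}\tilde\lambda-A_0\lambda_*}=\ip a{(A_{\tilde\beta}-A_0)\tilde\lambda}=\{\Gamma+o_p(1)\}(\tilde\beta-\beta_0).
\]
This gives the rate. The last assertion follows from (C2).
\end{proof}

We now work on the half used in \eqref{eq:step}. Fix $M>0$, and let
\[
\mathcal U_n=\{(\beta,\rho)=(\beta_0+\rho_kh,\rho_k):h\in[-M,M]^p,\ 0\le k\le k_n\}.
\]

\begin{lem}\label{lem:weights}
Uniformly on $\mathcal U_n$, the weights \eqref{eq:weights} satisfy
\[
\|A_{n,\beta}^*\hat a\|_2\le K\rho\|\tilde B\|_n,\qquad
\|\partial_h^\alpha\hat a\|_n\lesssim\|\tilde B\|_n\ \text{ for each fixed }\alpha,\qquad
\|\hat a-a\|_n=o_p(1).
\]
\end{lem}

\begin{proof}
We treat one coordinate of $a$. Put $Q=\rho^{-1}A_{n,\beta}$ and $G=(\hat\Psi+QQ^*)^{-1}$. On $\HH_n\oplus L_2$, the operator
\[
\mathcal M=\begin{pmatrix}\hat\Psi&Q\\-Q^*&\Id\end{pmatrix}
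\]
satisfies $\ip{\mathcal My}y\ge K^{-1}\|y\|^2$, so $\|\mathcal M^{-1}\|\le K$. The upper blocks of $\mathcal M^{-1}$ are $G$ and $-GQ$. Hence
\begin{equation}\label{eq:G}
\|G\|\le K,\qquad\|Q^*G\|=\|GQ\|\le K,
\end{equation}
which proves the first claim. For $|\alpha|\ge1$, the operator $\partial_h^\alpha Q=\rho^{|\alpha|-1}\partial_\beta^\alpha A_{n,\beta}$ is uniformly bounded. Differentiating $\mathcal M^{-1}$ proves the second claim.

For the third, write
\[
\hat a-a=G(\tilde B-B)+G(\Psi-\hat\Psi)a+G(B-\Psi a)-(\Id-G\hat\Psi)a .
\]
The first term is $o_p(1)$ by Lemma~\ref{lem:pilot}. So is the second, because $E\|(\Psi-\hat\Psi)a\|_n^2\to0$ by independence of the halves and dominated convergence. For the third term, any fixed $f\in L_2$ satisfies
\[
\|G(B-\Psi a)\|_n\le K\|B-\Psi a-A_{n,\beta}f\|_n+K\rho\|f\|_2=K\|B-\Psi a-A_0f\|+o_p(1).
\]
By \eqref{eq:a}, $B-\Psi a$ is in the closure of the range of $A_0$. So this term is also $o_p(1)$.

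For the last term, note that $\Id-G\hat\Psi=GQQ^*$. By \eqref{eq:G}, every $c\in\HH_n$ satisfies
\begin{equation}\label{eq:c}
\|(\Id-G\hat\Psi)a\|_n\le(1+K^2)\|a-c\|_n+K\|Q^*c\|_2 .
\end{equation}
Let $z=Q^*a$ and $\chi=ae^{\beta_0^\top X}$. A Taylor expansion and the law of large numbers in $L_2$ give, uniformly on $\mathcal U_n$,
\begin{equation}\label{eq:z}
z=\rho^{-1}\PP\chi+h^\top E(X\chi)+o_p(1).
\end{equation}
Since $E\chi=0$ and $\rho\ge n^{-1/2}$, we have $\sup\|z\|_2=O_p(1)$. Put $S=A_0^*A_0$ and $R_\delta=\delta(S+\delta)^{-1}$. For a fixed $\delta>0$, take
\[
c=a-\rho A_{n,\beta}(S+\delta)^{-1}z .
\]
Then $\|a-c\|_n=O_p(\rho_0)$, and $Q^*c=R_\delta z+o_p(1)$ by \eqref{eq:ulln}, both uniformly. By \eqref{eq:z},
\[
\sup\|R_\delta z\|_2\le\sqrt n\|\PP R_\delta\chi\|_2+M\sum_{l=1}^p\|R_\delta E(X_l\chi)\|_2+o_p(1),
\]
where $X_l$ is the $l$th coordinate of $X$.

As $\delta\downarrow0$, the contractions $R_\delta$ converge strongly to the projection onto $\ker A_0$. For $f\in\ker A_0$ we have $\int\chi f\,dt=\int aA_0f\,dt=0$ almost surely. By separability, $\chi\perp\ker A_0$ almost surely. Likewise $E(X_l\chi)\perp\ker A_0$ by \eqref{eq:ker}. Thus $\|R_\delta E(X_l\chi)\|_2\to0$, and
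\[
\sup_n\,nE\|\PP R_\delta\chi\|_2^2\lesssim E\|R_\delta\chi\|_2^2\to0 .
\]
Letting $n\to\infty$ and then $\delta\downarrow0$ in \eqref{eq:c} completes the proof.
\end{proof}

\begin{lem}\label{lem:noise}
We have
\[
\sup_{\mathcal U_n}\rho^{-1}|\ip{\hat a-a}\varepsilon_n|=o_p(1),\qquad
\sup_{\mathcal U_n:\,\rho=\rho_{k_n}}\PP\Bigl|\int(\hat a-a)\varepsilon\,dt\Bigr|^2=o_p(1).
\]
\end{lem}

\begin{proof}
Let $\mathcal G$ be generated by the training half and all the designs. Let $\ell$ be either of the linear maps
\[
F\mapsto\sqrt n\ip F\varepsilon_n,\qquad F\mapsto\Bigl(n^{-1/2}\int F_i\varepsilon_i\,dt\Bigr)_i .
\]
By (C3), $E[|\ell F|^2\mid\mathcal G]\lesssim\|F\|_n^2$ for every $\mathcal G$-measurable $F$. This applies to $F_k(h)=\hat a(\beta_0+\rho_kh,\rho_k)-a$ and to its derivatives. By \eqref{eq:sob} and Lemma~\ref{lem:weights}, $E[\sup_h|\nabla_h\ell F_k|^2\mid\mathcal G]\lesssim\|\tilde B\|_n^2$. Comparing each $h$ with the nearest point of a grid of mesh $\delta\le1$ gives
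\[
\max_kE\Bigl[\sup_h|\ell F_k(h)|^2\Bigm|\mathcal G\Bigr]\lesssim\delta^{-p}\sup_{\mathcal U_n}\|\hat a-a\|_n^2+\delta^2\|\tilde B\|_n^2 .
\]
Since $\delta$ is arbitrary, the left side is $o_p(1)$. The second claim follows from the conditional Markov inequality. For the first, bound the maximum over $k$ of the squared terms by their sum, and use $\sum_{k\le k_n}(n\rho_k^2)^{-1}\le4/3$.
\end{proof}

We can now prove part (a). Write
\[
Y-A_{n,\beta}\tilde\lambda=\varepsilon-(A_{n,\beta}-A_{n,0})\lambda_*-A_{n,\beta}(\tilde\lambda-\lambda_*).
\]
Take inner products with $\hat a$. By Lemmas~\ref{lem:pilot}--\ref{lem:noise}, uniformly on $\mathcal U_n$, the three terms contribute
\[
\ip a\varepsilon_n+o_p(\rho),\qquad-\Gamma(\beta-\beta_0)+o_p(\rho),\qquad O_p(\rho\|\tilde\lambda-\lambda_*\|_2)=o_p(\rho).
\]
Also $\ip{\hat a}{\tilde B^\top}_n\to_p\Gamma$ uniformly. The update \eqref{eq:step} therefore maps every $(\beta,\rho)\in\mathcal U_n$ to
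\begin{equation}\label{eq:update}
\beta_0+\Gamma^{-1}\ip a\varepsilon_n+o_p(\rho),
\end{equation}
with a uniform remainder.

Consider the event on which, in the maximum norm, $|\tilde\beta-\beta_0|\le M\rho_0$, $|\Gamma^{-1}\ip a\varepsilon_n|\le Mn^{-1/2}/4$, and the remainder in \eqref{eq:update} is at most $M\rho/4$ throughout $\mathcal U_n$. The lower limit of its probability tends to one as $M\to\infty$. On this event, $|\beta^{(k)}-\beta_0|\le M\rho_k$ implies $|\beta^{(k+1)}-\beta_0|\le M\rho_k/2=M\rho_{k+1}$. By induction, $(\beta^{(k)},\rho_k)\in\mathcal U_n$ for all $k\le k_n$. As $\rho_{k_n}<2n^{-1/2}$, the final value is $\beta_0+\Gamma^{-1}\ip a\varepsilon_n+o_p(n^{-1/2})$. Averaging the two halves and applying the central limit theorem proves (a).

For (b), consider the sequence $(\beta_0+h/\sqrt n,\lambda_0+f/\sqrt n)$. The experiment in which the entire Poisson process is observed is locally asymptotically normal along it, with score
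\[
\int(h^\top X+f/\lambda_0)\,(dN-e^{\beta_0^\top X}\lambda_0\,dt).
\]
The covariance of this score with $\int a\varepsilon\,dt$ is $\ip a{h^\top B+A_0f}=\Gamma h$. Under (C5), part (a) and Le Cam's third lemma show that $\hat\beta$ is regular.

The converse is the classical zero-information argument \cite{Ch86}. Suppose that $h\ne0$ and $h^\top B\in\HH_0^\perp$. By \eqref{eq:kl}, the divergence of the $n$ panel observations under the above sequence from their law under $(\beta_0,\lambda_0)$ has upper limit at most a fixed multiple of $\|h^\top B+A_0f\|^2$. A suitable bounded $f$ makes this arbitrarily small. The limit law of a regular estimator would then be invariant under translation by $h$, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

Consider one half. We have shown that the last iterate used in \eqref{eq:step} lies in $\mathcal U_n$ with probability arbitrarily close to one, when $M$ and $n$ are large. Lemmas~\ref{lem:pilot} and \ref{lem:weights} then give $\hat\Gamma\to_p\Gamma$. By Lemmas~\ref{lem:pilot}--\ref{lem:noise},
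\[
\PP\Bigl|\int(\hat a\hat\varepsilon-a\varepsilon)\,dt\Bigr|^2
\le2\zeta_n^2\|\hat a\|_n^2+2\PP\Bigl|\int(\hat a-a)\varepsilon\,dt\Bigr|^2=o_p(1).
\]
The law of large numbers for $(\int a\varepsilon\,dt)^{\otimes2}$ gives $\hat\Sigma\to_p\Sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

Since $J$ is finite, it suffices to prove consistency of $\hat V_W$ on each event $\{J=j\}$. For an integrable function $\xi$ of a subject's data that vanishes off this event, let $\xi_n(W)$ be its training average over the cell of a new design $W$. Conditioning on the cell memberships shows that $E|\xi_n(W)|\le E|\xi|$.

There are at most $\sqrt n$ cells $C$ with $J=j$. Let $n_C$ be the number of training subjects in $C$. If $\xi$ is bounded, then
\[
E|\xi_n(W)-E[\xi\mid\text{cell of }W]|^2\lesssim\sum_CP(C)\,E\frac1{1+n_C}\lesssim n^{-1/2}.
\]
The partitions are nested and generate the Borel sets. Martingale convergence thus gives $\xi_n(W)\to E[\xi\mid W]$ in $L_1$. Truncation and the bound $E|\xi_n(W)|\le E|\xi|$ extend this to all integrable $\xi$.

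Apply this to the entries of $e^{\otimes2}1\{J=j\}$, where $e$ is the coordinate vector of $\varepsilon$. By Lemma~\ref{lem:pilot}, $|\tilde e_i-e_i|\le\zeta_n$. Replacing $e_i$ by $\tilde e_i$ therefore changes the cell average by at most $\zeta_n^2+\zeta_nO_p(1)$. Truncation of eigenvalues is continuous, and by (E1) it leaves $V$ unchanged. Hence $\hat V$ has limit $V$.

Now take $\Psi=V$ in \eqref{eq:a}, so that $\Gamma=\Sigma$. We can write $h^\top B-A_0f=Vh^\top a+r$, where $r$ ranges over a dense subset of $\HH_0^\perp$ as $f$ varies. Then
\[
\|V^{-1/2}(h^\top B-A_0f)\|^2=h^\top\Gamma h+\|V^{-1/2}r\|^2 .
\]
So $\Gamma=\mathcal I$, and Theorem~\ref{thm:normal}(a) gives the limit law. Finally, \eqref{eq:a} gives $\Gamma_c=\ip c{Va^\top}$. The matrix in the last assertion is therefore the covariance matrix of $\int(\Gamma_c^{-1}c-\mathcal I^{-1}a)\varepsilon\,dt$. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

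(a) If $A_\beta\lambda=A_0\lambda_0$, the continuous function $t\mapsto\int_0^t(e^{\beta^\top X}\lambda-e^{\beta_0^\top X}\lambda_0)\,ds$ vanishes at every visit. It therefore vanishes on $[\tau_0,\tau]$ almost surely. Differentiation shows that $(\beta-\beta_0)^\top X(t)$ is nonrandom for almost every $t$ in that interval. Hence $\beta=\beta_0$, $\lambda=\lambda_0$ on $[\tau_0,\tau]$, and $\int_0^{\tau_0}(\lambda-\lambda_0)\,dt=0$. Since $X$ is constant on $[0,\tau_0]$ and $T_1\ge\tau_0$, we get $\dot A_0\lambda=B$.

For the other parts it suffices to find $c\in\HH_0^p$ with $\ip c{B^\top}$ nonsingular.

(b) Take $c(t)=1\{t\le T_J\}E[(Z-EZ)e^{-\beta_0^\top Z}\mid W]$. Independence gives $A_0^*c=0$ and $\ip c{B^\top}=\Cov(Z)\,E\int_0^{T_J}e^{\beta_0^\top U}\lambda_0\,dt$.

(c) Write $\mathcal T=(J,T_1,\dots,T_J)$, and take $c=1_{I_1}e^{-\beta_0^\top X_1}(X_1-E[X_1\mid\mathcal T])$. Then $A_0^*c=0$ and $\ip c{B^\top}=E[\Cov(X_1\mid\mathcal T)\int_{I_1}\lambda_0\,dt]$, which is positive definite.

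(d) Repeat Steps 2 and 3 of the upper bound in Theorem~\ref{thm:rate} with $m=1$ and $x_2=0$, so that $x^\circ=x$. The weight $c=a_{\beta_0}$ then lies in $\HH_0^p$, and
\[
\ip c{B^\top}=\frac12E\int_1^2\psi_X\psi_{\tilde X}(X-\tilde X)^{\otimes2}\lambda_0\,dt .
\]
This matrix is positive definite by the calculation in Step 4. \qed

\end{document}
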